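# Identifiability of Geodesic Costs on Flat Tori: Dense Failures and an Arithmetic Dichotomy

Claude

*Autonomous unpublished manuscript*

## Abstract

One-step generative models on compact manifolds can be trained by driving a Sinkhorn velocity field to zero. This is sound when the field is *identifiable*, meaning that it vanishes only at the target. On the standard torus, the squared geodesic cost is known to be identifiable for all but countably many regularization strengths $\varepsilon$. We ask whether identifiability survives a small change of $\varepsilon$, and show that it typically does not. For the geodesic cost, on every flat torus of dimension at least two, the non-identifiable strengths are dense in an interval $(0,\varepsilon_0)$. On the tori used for torsion angles they are dense in $(0,\infty)$. For the squared geodesic cost, the answer depends on the arithmetic of the lattice. In dimension two, the non-identifiable strengths have countable closure if the torus is rectangular or has complex multiplication, and are dense otherwise. In every higher dimension, they are dense for almost every lattice. We also prove that they remain countable on all compact homogeneous manifolds. Finally, on flat tori a small velocity controls the Wasserstein error at an explicit rate for almost every $\varepsilon$. Wherever failures are dense, however, any prescribed rate fails for a topologically generic $\varepsilon$.

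## 1 Introduction

Wasserstein gradient flows provide a way to train a generator that samples in one network evaluation. W-Flow (Han et al., 2026) regresses generated samples along the velocity field of the Sinkhorn divergence, and RW-Flow (Nurgulan et al., 2026) carries this construction to compact manifolds. Nurgulan et al. prove that the field is identifiable exactly when the Gibbs kernel $e^{-c/\varepsilon}$ is nondegenerate.

Unlike in Euclidean space, this condition can depend on $\varepsilon$. For the squared geodesic cost on the standard torus $\mathbb T^d$, they find a countably infinite set of exceptional values, and interpret their experiments as showing that a generic value avoids the problem. They also train with the unsquared geodesic cost on $\mathbb T^2$ and $\mathbb T^7$, where they leave identifiability open.

A countable set can be a sequence of isolated points, or it can meet every interval. In the first case, one can choose $\varepsilon$ with a margin of safety. In the second, no finite number of digits of $\varepsilon$ certifies identifiability. Our question is therefore: *when does identifiability persist under a small change of the regularization strength?*

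We study this question on flat tori. The geodesic cost has a dense set of failures near $\varepsilon=0$ on all of them, apart from circles. The squared geodesic cost has a dense set of failures unless the lattice satisfies a rationality condition, and in dimension two this condition is also sufficient to prevent density. For example, shearing the square torus by an amount $s$ makes the failures dense if and only if $s$ is irrational. We then show that dense failures also affect identifiable values of $\varepsilon$, through the rate at which a small velocity implies a small error.

## 2 Background: RW-Flow

Let $\mathcal M$ be a compact, connected Riemannian manifold with a symmetric Lipschitz cost $c$. For a probability measure $\mu$, set
$$\mathsf T_\mu f(x)=-\varepsilon\log\int e^{(f(y)-c(x,y))/\varepsilon}\,d\mu(y).$$
Given a model $q$ and a target $p$, the Sinkhorn potentials solve
$$\varphi=\mathsf T_p\varphi^*,\qquad \varphi^*=\mathsf T_q\varphi,\qquad \varphi_0=\mathsf T_q\varphi_0. \tag{1}$$
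They inherit the Lipschitz constant of $c$. They are unique up to adding opposite constants to $\varphi$ and $\varphi^*$ (Feydy et al., 2019). The velocity field is $V_{q,p}=\nabla(\varphi_0-\varphi)$, defined almost everywhere on $\mathcal M$. It is *identifiable* if $V_{q,p}=0$ implies $q=p$, for all probability measures $q,p$.

We use two results of Nurgulan et al. (2026, Thm. 3.2 and Lem. 3.3). First, the field is identifiable if and only if $k=e^{-c/\varepsilon}$ is *nondegenerate*: $k*\sigma:=\int k(\cdot,y)\,d\sigma(y)$ vanishes for no nonzero finite signed measure $\sigma$. Second, a kernel diagonalized by a Laplace–Beltrami eigenbasis is nondegenerate if and only if none of its eigenvalues is zero.

## 3 The Exceptional Set

We consider $c=d_g^\alpha$, the geodesic cost for $\alpha=1$ and the squared geodesic cost for $\alpha=2$. The customary factor $\frac12$ only rescales $\varepsilon$. Define
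$$\Gamma_\alpha=\{\varepsilon>0:\ \text{the velocity field is not identifiable}\}.$$
We first show that $\Gamma_\alpha$ is countable (Sec. 3.1). We then locate it on flat tori (Sec. 3.2) and derive the quantitative consequences (Sec. 3.3). All proofs are in App. B.

### 3.1 Countability on Homogeneous Manifolds

**Theorem 3.1.** *If the isometry group of $\mathcal M$ acts transitively, then $\Gamma_1$ and $\Gamma_2$ are at most countable.*

This covers all flat tori, as well as rotation groups, Stiefel manifolds and Grassmannians with their standard metrics.

### 3.2 Cost Functions on Flat Tori

Let $\mathcal M=\mathbb R^d/\Lambda$ with $d\ge2$. Write $P$ for the Voronoi cell of the lattice $\Lambda$, $\Lambda^*=\{\xi:\xi\cdot\Lambda\subset2\pi\mathbb Z\}$ for the dual lattice, and $\beta=1/\varepsilon$. The eigenvalues of the Gibbs kernel are
$$\hat k_\beta(\xi)=\int_P e^{-\beta|x|^\alpha}\cos(\xi\cdot x)\,dx,\qquad \xi\in\Lambda^*. \tag{2}$$
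Thus $\varepsilon\in\Gamma_\alpha$ exactly when one of them vanishes. In that case the density proportional to $1+\frac12\cos(\xi\cdot x)$ has zero velocity toward the uniform target.

**Definition 3.1.** A lattice is *arithmetic* if it is an orthogonal direct sum of lattices, each of which has a rational Gram matrix after rescaling. It is *rectangular* if it has an orthogonal basis.

Arithmetic lattices are rare, since their Gram matrices lie in countably many subspaces of dimension at most $d$. A planar lattice $\mathbb Z+\tau\mathbb Z$ is arithmetic exactly when it is rectangular or $\tau$ is imaginary quadratic. The latter says that the torus has complex multiplication (CM).

**Table 1: The exceptional set on flat tori.** Every entry is a countable set.

| Lattice | Squared geodesic cost | Geodesic cost |
|---|---|---|
| Rectangular, including $\mathbb T^d$ | no accumulation in $(0,\infty)$ | dense in $(0,\infty)$ |
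| Non-rectangular CM, $d=2$ | countable closure | dense in some $(0,\varepsilon_0)$ |
| Other arithmetic, $d\ge3$ | can be dense | dense in some $(0,\varepsilon_0)$ |
| Not arithmetic | dense in $(0,\infty)$ | dense in $(0,\infty)$ |

#### 3.2.1 Squared Geodesic Cost

**Theorem 3.2.**

1. *If $\Lambda$ is not arithmetic, then $\Gamma_2$ and $\Gamma_1$ are dense in $(0,\infty)$.*
2. *If $\Lambda$ is rectangular, then $\Gamma_2$ has no accumulation point in $(0,\infty)$.*
3. *If $d=2$ and $\Lambda$ is arithmetic, then $\Gamma_2$ has countable closure.*

*In particular, the squared geodesic cost on a flat two-torus is identifiable on some open interval of strengths if and only if the torus is rectangular or has complex multiplication.*

The mechanism is as follows. A high frequency nearly normal to a facet of $P$ sees only the Fourier transform of that facet, evaluated at the tangential part of the frequency. For a non-arithmetic lattice, the tangential parts along some facet accumulate on a whole line. The zeros in $\beta$ can then be tuned continuously.

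Part 3 is special to dimension two.

**Proposition 3.3.** *For every $d\ge3$, there is a lattice with rational Gram matrix for which $\Gamma_2$ is dense in $(0,\infty)$.*

#### 3.2.2 Geodesic Cost

Without the square, no lattice avoids dense failures.

**Theorem 3.4.** *On every flat torus of dimension $d\ge2$, there is $\varepsilon_0\in(0,\infty]$ such that $\Gamma_1$ is dense in $(0,\varepsilon_0)$. If $\Lambda$ is rectangular or not arithmetic, one can take $\varepsilon_0=\infty$.*

Here the kernel has a second singularity, the cone at the origin. Along suitable curves of frequencies, its contribution to (2) has the same size as that of the vertices of $P$, and the two cancel.

### 3.3 Quantitative Identifiability

Training makes the velocity small rather than zero. Let $W_1$ be the 1-Wasserstein distance and $\|\cdot\|_\infty$ the essential supremum over $\mathcal M$.

**Theorem 3.5.** *Let $\mathcal M$ be a flat torus and $\alpha\in\{1,2\}$.*

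1. *For almost every $\varepsilon$ and every $s>\alpha$, there is $C$ such that, for all $q,p$,*
$$W_1(q,p)\le C\big[\log\big(2+1/\|V_{q,p}\|_\infty\big)\big]^{-1/s}.$$
2. *Suppose $\Gamma_\alpha$ is dense in an open interval $I$. Let $\Omega:[0,\infty)\to[0,\infty)$ be continuous with $\Omega(0)=0$, and let $p$ be uniform. For all $\varepsilon$ in a dense $G_\delta$ subset of $I$, the field is identifiable, but no constant $C$ gives $W_1(q,p)\le C\,\Omega(\|V_{q,p}\|_\infty)$ for all smooth positive densities $q$.*

The measure-theoretic and topological meanings of "generic $\varepsilon$" therefore lead to opposite conclusions.

## 4 Related Work

**Identifiability of One-Step Models.** Euclidean Sinkhorn fields are studied by Han et al. (2026) and He et al. (2026). Esteban-Casadevall et al. (2026) treat kernel-gradient fields on manifolds, and Lee and Chun (2026) prove stability estimates for Euclidean drifting fields. The closest result is the countability of $\Gamma_2$ on $\mathbb S^d$ and $\mathbb T^d$ due to Nurgulan et al. (2026). Thm. 3.1 extends their analyticity argument. Our identity (3) is a higher-dimensional form of their computation on the circle, and Thm. 3.2(2) is a small addition to that computation.

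**Geodesic Kernels.** Work on these kernels has concentrated on positive definiteness (Feragen et al., 2015; Da Costa et al., 2023; Li, 2023). In a study of negative type on flat tori, Zhou (2026) uses frequencies aligned with Voronoi facets to determine the sign of Fourier coefficients of distance kernels. Lem. B.3 uses the same device, while retaining the tangential frequency as a parameter. A negative eigenvalue does not obstruct identifiability, so we need to locate exact zeros. We also use vertex expansions of polytope integrals, which are classical (see Brion, 1988).

**Dense Exceptional Sets.** Integration over spherical caps or subspheres fails to be injective for a countable dense set of radii (Ungar, 1954; Schneider, 1969). Rubin (2000) studies the resulting small denominators. Thm. 3.5 is in the same spirit. In those problems the parameter moves the singularity of the kernel, so the eigenvalues oscillate rapidly in it. Here the singular set does not depend on $\varepsilon$.

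## 5 Examples

**Flat Torus – $\mathbb T^d$.** On spheres, the geodesic cost is identifiable for every $\varepsilon$ (Nurgulan et al., 2026). On $\mathbb T^2$ and $\mathbb T^7$, it is identifiable for all but countably many $\varepsilon$, yet on no interval. On $\mathbb T^2$, put $R=\sqrt2\pi$. If $n\to\infty$ and $m/n^2\to t>0$ with $m+n$ odd, App. B.6 gives
$$m^3\,\hat k_\beta(m,n)\to2\beta\big(\pi-t(\beta+1/R)e^{-\beta R}\big).$$
Every $\beta$ is a zero of the right side for some $t$.

**Sheared Tori.** Let $\Lambda$ be generated by $(1,0)$ and $(s,1)$. Since $(1,0)$ is a shortest vector, $\Lambda$ is rectangular only for integer $s$. Hence it is arithmetic exactly for rational $s$. The set $\Gamma_2$ is dense for irrational $s$ and has countable closure for rational $s$.

## 6 Conclusion

For geodesic costs on flat tori, identifiability holds for almost every regularization strength but typically on no interval. For the squared cost in dimension two, the exceptions are exactly the rectangular and CM tori.

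These results concern the population field. The invisible modes we construct have high frequency, and we make no claim about their effect on finite networks. We have not classified the arithmetic lattices of dimension at least three for the squared cost. We also do not know whether $\Gamma_\alpha$ is countable without homogeneity.

## References

- M. Brion. Points entiers dans les polyèdres convexes. *Ann. Sci. École Norm. Sup.* 21, 1988.
- J. H. Conway and N. J. A. Sloane. Low-dimensional lattices VI: Voronoi reduction of three-dimensional lattices. *Proc. R. Soc. Lond. A* 436, 1992.
- N. Da Costa, C. Mostajeran and J.-P. Ortega. The Gaussian kernel on the circle and spaces that admit isometric embeddings of the circle. arXiv:2302.10623, 2023.
- M. Esteban-Casadevall et al. Kernel-gradient drifting models. arXiv:2605.10727, 2026.
- A. Feragen, F. Lauze and S. Hauberg. Geodesic exponential kernels: when curvature and linearity conflict. *CVPR*, 2015.
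- J. Feydy et al. Interpolating between optimal transport and MMD using Sinkhorn divergences. *AISTATS*, 2019.
- Han et al. W-Flow, 2026. As described in Nurgulan et al. (2026), Sec. 2.
- P. He et al. Sinkhorn-drifting generative models. arXiv:2603.12366, 2026.
- H. G. Lee and H. Chun. Identifiability and stability of generative drifting in the companion-elliptic kernel family. arXiv:2604.24196, 2026.
- S. Li. Gaussian kernels on non-simply-connected closed Riemannian manifolds are never positive definite. arXiv:2303.06558, 2023.
- U. Nurgulan, S. Yoo, P. Phunyaphibarn and M. Sung. RW-Flow: one-step generation on compact manifolds via Wasserstein gradient flows. arXiv:2609.39271, 2026.
- B. Rubin. Generalized Minkowski–Funk transforms and small denominators on the sphere. *Fract. Calc. Appl. Anal.* 3, 2000.
- R. Schneider. Functions on a sphere with vanishing integrals over certain subspheres. *J. Math. Anal. Appl.* 26, 1969.
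- P. Ungar. Freak theorem about functions on a sphere. *J. London Math. Soc.* 29, 1954.
- Y. Zhou. Distance energies and negative type of flat tori. arXiv:2609.05622, 2026.

# Appendix

App. A fixes notation and recalls standard facts about lattices. App. B contains the proofs.

## A Notation

| Symbol | Meaning |
|---|---|
| $Z$ | $\{\beta>0:1/\beta\in\Gamma_\alpha\}$ |
| $\mathcal R$ | the vectors $a\in\Lambda$ for which $F_a=P\cap(P+a)$ is a facet of $P$ |
| $Q_a$ | the centered facet $F_a-a/2\subset a^\perp$ |
| $\Pi_a$ | orthogonal projection onto $a^\perp$ |
| $H_a$ | the closure of $\Pi_a\Lambda^*$ |

For $y\in Q_a$ and $x=a/2+y$, define
$$\psi_a(\beta,y)=\tfrac\alpha2\beta|x|^{\alpha-2}e^{-\beta|x|^\alpha},\qquad g_a(\beta,\eta)=\int_{Q_a}\psi_a(\beta,y)\cos(\eta\cdot y)\,dy.$$
For $\xi\in\Lambda^*$ we have $e^{i\xi\cdot a/2}=\pm1$, and we set
$$B(\beta,\xi)=\sum_{a\in\mathcal R}|a|\,e^{i\xi\cdot a/2}g_a(\beta,\xi).$$
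Both $\hat k_\beta(\xi)$ and $g_a(\beta,\eta)$ are entire in $\beta$. Both are positive for large real $\beta$, because their normalized weights concentrate at the origin. Their zeros in $\beta$ are therefore isolated.

We use the following facts; see Conway and Sloane (1992) for background on Voronoi cells.

- **(F1)** The set $\mathcal R=-\mathcal R$ generates $\Lambda$, and $Q_a=Q_{-a}=-Q_a$. Points of $P$ that are congruent modulo $\Lambda$ have equal norms.
- **(F2)** If $d=2$ and $\Lambda$ is not rectangular, then $P$ is a hexagon and $\mathcal R=\{\pm a_1,\pm a_2,\pm a_3\}$ with $a_1+a_2+a_3=0$.
- **(F3)** If $\Lambda$ is arithmetic, the vertices of $P$ lie in $\mathbb Q\Lambda$. Indeed, $P$ is the product of the cells of the summands, whose vertices solve rational linear systems in a lattice basis.
- **(F4)** For every element $x$ of a compact torus, there are integers $\tau_n\to\infty$ with $\tau_nx\to0$.

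## B Proofs

### B.1 Proof of Theorem 3.1

Let $G$ be the compact isometry group. By the Peter–Weyl theorem, $C(\mathcal M)$ has countably many $G$-isotypic components $E$. They are finite-dimensional and have dense span.

The operator $K_\beta f=k*(f\,\mathrm{vol})$ commutes with $G$, so it preserves each $E$. The function $\det(K_\beta|_E)$ is entire in $\beta$. It is not identically zero, because $K_\beta1$ is a positive constant and $K_\beta f/K_\beta1\to f$ uniformly as $\beta\to\infty$.

Hence, outside a countable set of $\beta$, we have $K_\beta E=E$ for every $E$. For such $\beta$, suppose $k*\sigma=0$. Then $\int K_\beta f\,d\sigma=0$ for all $f$, so $\sigma$ annihilates every $E$. Thus $\sigma=0$. ∎

### B.2 Preliminary Lemmas

Call a real function on $(0,\infty)$ a *profile* if it lies in the closure, under pointwise convergence, of the functions $\beta\mapsto c\,\hat k_\beta(\xi)$ with $c\in\mathbb R$ and $\xi\in\Lambda^*$. Real multiples and pointwise limits of profiles are profiles.

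**Lemma B.1 (Sign changes give zeros).**

1. *If a profile has opposite signs at $\beta_0$ and $\beta_1$, then $Z$ has a point between them.*
2. *Let $\Phi(\beta,t)$ be real-analytic in each variable, with $t$ in an open interval. Suppose each $\Phi(\cdot,t)$ is a profile that is not identically zero. If $\Phi(\beta_0,\cdot)$ takes both signs, then $\beta_0\in\overline Z$.*

*Proof.* In part 1, some $\hat k_\beta(\xi)$ also has opposite signs at these two points, so it vanishes between them.

For part 2, let $t_*$ be a zero at which $\Phi(\beta_0,\cdot)$ changes sign. There are $\beta_1$ arbitrarily close to $\beta_0$ with $\Phi(\beta_1,t_*)\neq0$. For $t$ near $t_*$, the sign of $\Phi(\beta_1,t)$ is fixed, while $\Phi(\beta_0,t)$ takes both signs. Apply part 1. ∎

For $\alpha=1$, fix a smooth radial cutoff $\chi$ that equals one near $0$ and is supported in the interior of $P$. Put $f=(1-\chi)e^{-\beta|x|}$, a Schwartz function. The Euclidean Fourier transform of $e^{-\beta|x|}$ is $C_d\beta(\beta^2+|\xi|^2)^{-(d+1)/2}$ with $C_d>0$. So for fixed $\beta>0$ and $|\xi|\to\infty$,
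$$\hat k_\beta(\xi)=C_d\beta|\xi|^{-d-1}(1+o(1))+\int_Pfe^{i\xi\cdot x}\,dx. \tag{$*$}$$

**Lemma B.2 (Reduction to the boundary).** *Let $\xi\in\Lambda^*$ and $\mathcal D=4\beta^2\partial_\beta+2d\beta$. Then*
$$|\xi|^2\hat k_\beta(\xi)=-B(\beta,\xi)+\mathcal D\hat k_\beta(\xi)\qquad(\alpha=2), \tag{3}$$
$$|\xi|^2\hat k_\beta(\xi)=C_d\beta|\xi|^{1-d}(1+o(1))-B(\beta,\xi)-\int_P\Delta f\,e^{i\xi\cdot x}\,dx\qquad(\alpha=1). \tag{4}$$
*In both cases, $|\xi|^2\hat k_\beta(\xi)=-B(\beta,\xi)+o(1)$ as $|\xi|\to\infty$.*

*Proof.* For $\alpha=2$, take $f=e^{-\beta|x|^2}$. Apply Green's second identity on $P$ to $f$ and $e^{i\xi\cdot x}$. The terms $f\,\partial_ne^{i\xi\cdot x}$ cancel between $F_a$ and $F_{-a}=F_a-a$. On $F_a$ we have $\partial_nf=-|a|\psi_a$. Therefore
$$|\xi|^2\int_Pfe^{i\xi\cdot x}\,dx=-B-\int_P\Delta f\,e^{i\xi\cdot x}\,dx.$$
For $\alpha=2$, use $-\Delta f=\mathcal Df$. For $\alpha=1$, use $(*)$. The last claim follows from the Riemann–Lebesgue lemma. ∎

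**Lemma B.3 (Facet profiles).** *If $a\in\mathcal R$ and $\eta\in H_a$, then $g_a(\cdot,\eta)$ is a profile.*

*Proof.* By (F4), applied to $a$ in $\mathbb R^d/\Lambda^*$, there are arbitrarily long vectors of $\Lambda^*$ with arbitrarily small projection onto $a^\perp$. Adding them to dual vectors whose projections approximate $\eta$, we obtain $\xi_n\in\Lambda^*$ with $|\xi_n|\to\infty$ and $\Pi_a\xi_n\to\eta$.

For $b\in\mathcal R\setminus\{\pm a\}$ we have $|\Pi_b\xi_n|\to\infty$, so $g_b(\beta,\xi_n)\to0$. Along a subsequence on which $e^{i\xi_n\cdot a/2}$ is constant, Lem. B.2 gives $|\xi_n|^2\hat k_\beta(\xi_n)\to\pm2|a|\,g_a(\beta,\eta)$. ∎

For the last lemma, let $Q$ be a convex polytope of dimension $m\ge1$. Triangulate the tangent cone at each vertex $v$ into simplicial cones $C$. Choose generators $u_1,\dots,u_m$ of each $C$ that span unit volume, and write $\partial_C^\gamma=\prod_l\partial_{u_l}^{\gamma_l}$. Let $U$ be a finite set of nonzero vectors containing all generators and all edge directions.

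**Lemma B.4 (Vertex expansion).** *Let $h$ be smooth and $N\in\mathbb N$. If $\mu:=\min_{u\in U}|\xi\cdot u|\ge1$, then*
$$\int_Qhe^{i\xi\cdot x}\,dx=\sum_ve^{i\xi\cdot v}\sum_{C\text{ at }v}\ \sum_{|\gamma|+m<N}\partial_C^\gamma h(v)\prod_{l=1}^m(-i\xi\cdot u_l)^{-\gamma_l-1}+O(\mu^{-N}).$$

*Proof.* Use a partition of unity that is constant near each vertex. Near any point other than a vertex, $Q$ is locally invariant under translation along some edge direction. Integrating by parts in that direction produces no boundary terms and gives $O(\mu^{-N})$.

Near a vertex, $Q$ coincides with its tangent cone. On each $C$, apply in every coordinate the following identity for compactly supported $h$:
$$\int_0^\infty he^{i\lambda t}dt=\sum_{\gamma<N}h^{(\gamma)}(0)(-i\lambda)^{-\gamma-1}+(-i\lambda)^{-N}\int_0^\infty h^{(N)}e^{i\lambda t}dt.\qquad∎$$

### B.3 Proof of Theorem 3.2, Part 1

**Step 1: some $H_a$ contains a line.** Suppose $\Pi_a\Lambda^*$ is discrete for every $a\in\mathcal R$. It then has rank at most $d-1$, so $\Lambda^*$ contains a nonzero multiple of $a$. Hence $a\cdot b\in\mathbb Q|a|^2$ for all $b\in\Lambda$.

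Join $a,b\in\mathcal R$ by an edge when $a\cdot b\ne0$. In that case $|a|^2/|b|^2\in\mathbb Q$. Within a connected component, all inner products are therefore rational multiples of one number. Distinct components are orthogonal, and together they generate $\Lambda$. So $\Lambda$ is arithmetic, contrary to assumption.

Thus some closed subgroup $H_a$ is not discrete, and it contains a line $\mathbb Rw$. Fix this $a$ and any $\beta_0>0$. Write $Q=Q_a$ and $\psi=\psi_a(\beta_0,\cdot)$.

**Step 2: a facet of $Q$ with a nonzero sine transform.** Let $h>0$ be the maximum of $w\cdot y$ on $Q$, attained on the face $S$. Choose a facet $E\supset S$ of $Q$, with outer unit normal $\nu$, so that $\nu\cdot y=b>0$ on $E$. When $d=2$, $E$ is a point and carries counting measure.

Since $\nu\cdot y=-b$ on $-S$, the facet $E$ misses $-S$. The image of the measure $\psi\,dy|_E$ under $y\mapsto w\cdot y$ therefore has $h$ in its support, but not $-h$. This image is not symmetric, so
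$$I(t)=\int_E\psi(y)\sin(t\,w\cdot y)\,dy$$
is not identically zero. Being odd, $I$ takes both signs.

**Step 3: transfer to $g_a$.** Let $\eta=\tau\nu+\zeta$, with $\zeta\in a^\perp$ bounded and $\tau\to\infty$. The divergence theorem for the field $\psi\sin(\eta\cdot y)\,\nu$ gives
$$(\eta\cdot\nu)\,g_a(\beta_0,\eta)=\sum_{E'}(\nu\cdot\nu_{E'})\int_{E'}\psi\sin(\eta\cdot y)\,dy-\int_Q\partial_\nu\psi\,\sin(\eta\cdot y)\,dy,$$
where $E'$ runs over the facets of $Q$, with outer normals $\nu_{E'}$. By Riemann–Lebesgue, only $E'=\pm E$ survive. The right side is therefore
$$2\int_E\psi\sin(\tau b+\zeta\cdot y)\,dy+o(1).$$

By (F4), choose $\tau_n\to\infty$ such that $\tau_n\nu\to0$ modulo $\Lambda^*$ and $\tau_nb\to0$ modulo $2\pi$. Projecting onto $a^\perp$ gives $\eta_n\in H_a$ with $\eta_n-\tau_n\nu\to0$. For every $t$,
$$\tau_n\,g_a(\beta_0,\eta_n+tw)\to2I(t).$$
Fix a large $n$ and put $\Phi(\beta,t)=g_a(\beta,\eta_n+tw)$. Then $\Phi(\beta_0,\cdot)$ takes both signs. Each $\Phi(\cdot,t)$ is a profile by Lem. B.3, and is positive for large $\beta$. Lem. B.1 gives $\beta_0\in\overline Z$. The argument applies to both values of $\alpha$. ∎

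### B.4 Proof of Theorem 3.2, Parts 2 and 3

Here $\alpha=2$. Three integrations by parts give, locally uniformly in $\beta\in\mathbb C$,
$$\int_{-l}^le^{-\beta t^2}\cos(\eta t)\,dt=e^{-\beta l^2}\Big(\frac{2\sin\eta l}{\eta}-\frac{4\beta l\cos\eta l}{\eta^2}\Big)+O(|\eta|^{-3}). \tag{5}$$

If $\Lambda$ is rectangular, (2) is a product of such integrals with $\eta l\in\pi\mathbb Z$. By (5), only finitely many of the possible factors vanish somewhere in a given compact subset of $(0,\infty)$. Each has isolated zeros. This proves part 2.

Now let $\Lambda$ be planar, arithmetic and not rectangular.

**Step 1: the hexagon.** Take $a_j$ as in (F2), with $\det(a_1,a_2)>0$. Let $e_j$ be $a_j/|a_j|$ rotated counterclockwise by a right angle. Write
$$Q_{a_j}=[-l_j,l_j]\,e_j,\qquad v_j=a_j/2+l_je_j.$$
The edge normals occur in the counterclockwise order $a_1,-a_3,a_2,-a_1,a_3,-a_2$. Matching endpoints gives $v_1=v_3-a_3$ and $v_2=v_1-a_1$. So the $v_j$ have a common norm $R$, and $e^{i\theta}:=e^{i\xi\cdot v_j}$ does not depend on $j$.

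Put $\eta_j=\xi\cdot e_j$ and $\mu=\min_j|\eta_j|$. We have $e^{i\xi\cdot a_j/2}e^{i\eta_jl_j}=e^{i\theta}$ and $l_j^2+|a_j|^2/4=R^2$. For $\mu\ge1$, (5) therefore yields
$$B(\beta,\xi)=4\beta e^{-\beta R^2}\Big(\sin\theta\sum_j\frac{|a_j|}{\eta_j}-2\beta\cos\theta\sum_j\frac{|a_j|l_j}{\eta_j^2}\Big)+O(\mu^{-3}). \tag{6}$$

The second sum is comparable to $\mu^{-2}$. We claim that the first is comparable to $\mu^{-1}$ in absolute value. With $x_j=|a_j|\eta_j$,
$$|a_1|^2x_2x_3+|a_2|^2x_3x_1+|a_3|^2x_1x_2=-\det(a_1,a_2)^2\,|\xi|^2.$$
Indeed, these two quadratic forms in $\xi$ agree at the three pairwise independent vectors $a_j$. Dividing by $x_1x_2x_3$ and using $|\eta_j|\le|\xi|$ gives the lower bound. The upper bound is immediate.

By (F3), both $v_j$ and $l_je_j$ lie in $\mathbb Q\Lambda$. So, as $\xi$ ranges over $\Lambda^*$, the phase $e^{i\theta}$ takes finitely many values, and each $\eta_j$ stays in a discrete subgroup of $\mathbb R$.

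**Step 2: limits of $B$.** Let $\beta_*>0$ be an accumulation point of $Z$. Choose distinct $\beta_n\to\beta_*$ and frequencies with $\hat k_{\beta_n}(\xi_n)=0$. Each eigenvalue has isolated zeros, so $|\xi_n|\to\infty$.

Along a subsequence, $c_nB(\cdot,\xi_n)$ converges locally uniformly on $\mathbb C$ to a function $F$, in one of three ways.

- Some $\eta_j$ is constant. The other two are then unbounded. Take $c_n=1$, which gives $F=\pm2|a_j|\,g_{a_j}(\cdot,\eta_je_j)$.
- $\mu\to\infty$ and $e^{i\theta}$ is constant with $\sin\theta\neq0$. Take $c_n=\mu$. By (6), $F=c\beta e^{-\beta R^2}$ with $c\ne0$.
- $\mu\to\infty$ and $e^{i\theta}$ is constant with $\sin\theta=0$. Take $c_n=\mu^2$. By (6), $F=c\beta^2e^{-\beta R^2}$ with $c\ne0$.

**Step 3: return to the eigenvalues.** Substituting (3) into itself twice gives
$$|\xi|^2\hat k=-B-|\xi|^{-2}\mathcal DB-|\xi|^{-4}\mathcal D^2B+|\xi|^{-4}\mathcal D^3\hat k.$$
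The derivatives of $c_nB(\cdot,\xi_n)$ are locally bounded by Cauchy's estimates. The functions $\mathcal D^3\hat k$ are locally bounded uniformly in $\xi$, and $c_n\le|\xi_n|^2$ for large $n$. Hence $c_n|\xi_n|^2\hat k_\beta(\xi_n)\to-F(\beta)$ locally uniformly, and so $F(\beta_*)=0$.

This excludes the last two cases. The first case allows only countably many functions $F$, each with isolated zeros. So $Z$ has countably many accumulation points. Since $Z$ is countable, so is its closure. ∎

### B.5 Proof of Proposition 3.3

The eigenvalues (2) factor over orthogonal sums when $\alpha=2$. It therefore suffices to treat $d=3$ and then add $\mathbb Z^{d-3}$.

Let $a_1,a_2,a_3\in\mathbb R^2$ be unit vectors with sum zero and $\det(a_1,a_2)>0$. Let $e_j$ be their counterclockwise rotations by a right angle. Let $\Lambda$ be generated by
$$a=(0,1),\qquad(a_1,\tfrac17),\qquad(a_2,\tfrac27)\qquad\text{in }\mathbb R^2\times\mathbb R.$$
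Its Gram matrix is rational.

A point $(y,\frac12)$ lies in $P$ exactly when $2y\cdot z\le|z|^2-t(1-t)$ for all $(z,t)\in\Lambda$. The constraints with $z=\pm a_j$ reduce to
$$|2y\cdot a_j|\le b_j,\qquad(b_1,b_2,b_3)=\tfrac1{49}(43,39,37).$$
They force $|y|\le1/\sqrt3$. Every other nonzero $z$ has $|z|\ge\sqrt3$, so $2y\cdot z\le|z|^2-1$ and its constraint is redundant. The $b_j$ satisfy strict triangle inequalities, so $Q_a$ is a hexagon.

For $\{j,l,m\}=\{1,2,3\}$, this hexagon has two opposite vertices whose tangent cones are generated by $\pm(e_l,e_m)$. Their squared norm is $r_j^2=(b_l^2-b_lb_m+b_m^2)/3$. These three numbers are proportional to $1447$, $1627$ and $1693$, so they are distinct.

Let $\eta\in\Pi_a\Lambda^*$ with all $\eta\cdot e_j\ne0$. By (F3), there are integers $n\to\infty$ for which $e^{in\eta\cdot y}=1$ at every vertex $y$ of $Q_a$. Lem. B.4 gives
$$n^2g_a(\beta,n\eta)\to-\sqrt3\,\beta e^{-\beta/4}\,\frac{\eta\cdot X(\beta)}{\prod_j\eta\cdot e_j},\qquad X(\beta)=\sum_je^{-\beta r_j^2}e_j.$$
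The limit is a profile by Lem. B.3.

The three exponentials are linearly independent on every interval, so no nonzero vector is orthogonal to $X$ throughout an interval. Every interval therefore contains $\beta_0,\beta_1$ with $X(\beta_0)$ and $X(\beta_1)$ independent. The conditions $\eta\cdot X(\beta_0)<0<\eta\cdot X(\beta_1)$ define a nonempty open cone, which contains an admissible $\eta$. Lem. B.1(1) completes the proof. ∎

### B.6 Proof of Theorem 3.4

Here $\alpha=1$. Non-arithmetic lattices were treated in App. B.3.

**Rectangular lattices.** Write $P=\prod_j[-L_j,L_j]$, $R=|L|$ and $\xi_j=\pi m_j/L_j$ with $m_j\in\mathbb Z$. For a smooth even function $h$,
$$\xi_j^2\int_{-L_j}^{L_j}h\cos(\xi_jt)\,dt=2(-1)^{m_j}h'(L_j)-\int_{-L_j}^{L_j}h''\cos(\xi_jt)\,dt.$$
Apply this to $f$ in each variable. If all $\xi_j\to\infty$, every term that still contains an integral tends to zero. Hence
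$$\Big(\prod_j\xi_j^2\Big)\int_Pfe^{i\xi\cdot x}\,dx=2^d(-1)^{\sum m_j}\,\partial_1\cdots\partial_df(L)+o(1).$$
On radial functions, $\partial_1\cdots\partial_d=x_1\cdots x_d\,(r^{-1}\partial_r)^d$. It follows that
$$2^d\,\partial_1\cdots\partial_df(L)=(-1)^d\beta\,\Theta(\beta)e^{-\beta R},$$
where $\Theta$ is a nonzero polynomial with nonnegative coefficients.

Given $t>0$, choose frequencies with $\xi_1\sim tn^2$, $\xi_j\sim n$ for $j\ge2$, and $d+\sum m_j$ odd. By $(*)$,
$$\xi_1^{d+1}\hat k_\beta(\xi)\to\Phi(\beta,t)=\beta\big(C_d-t^{d-1}\Theta(\beta)e^{-\beta R}\big).$$
For each $t$, this is positive for large $\beta$. For each $\beta$, it takes both signs in $t$. By Lem. B.1, $Z$ is dense.

**Arithmetic lattices.** The right curve of frequencies now depends on the lattice. We read it off from the vertex expansion.

**Step 1: the expansion.** By (F3), the subgroup of $\Lambda^*$ on which $e^{i\xi\cdot v}=1$ for every vertex $v$ of $P$ has finite index. Let $\varrho$ denote the coset of $\xi$. Each vertex phase is a character of the finite quotient group. It is nontrivial because $v\notin\Lambda$. Two vertices give the same character exactly when they are congruent modulo $\Lambda$.

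Apply Lem. B.4 to $P$ and to each $Q_b$, with a common set $U$ and opposite triangulations at opposite vertices. This gives
$$-B(\beta,\xi)-\int_P\Delta f\,e^{i\xi\cdot x}\,dx=\sum_{r=d-1}^{N-1}A_r(\beta,\varrho,\xi)+O(\mu^{-N}). \tag{7}$$
Each $A_r$ is real, and is rational and homogeneous of degree $-r$ in $\xi$. As a function of $\beta$, it is a finite combination of the functions $\beta^le^{-\beta|v|}$. Its sum over $\varrho$ is zero.

Fix $a\in\mathcal R$ and write $\xi=\tau a+\eta$ with $\eta\in a^\perp$. Expand each factor $(\xi\cdot u)^{-1}$ with $u\cdot a\neq0$ as a geometric series in $1/\tau$. Choose $t_0$ so that all these series have ratio at most $\frac12$ in absolute value when $\tau\ge t_0|\eta|$. Then
$$A_r=\sum_{j\ge0}c_{j,r}(\beta,\varrho,\eta)\,\tau^{-j}.$$
Each $c_{j,r}$ is homogeneous of degree $j-r$ in $\eta$ and sums to zero over $\varrho$. Its poles lie on the hyperplanes $\eta\cdot u=0$ with $u\in U\cap a^\perp$.

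**Step 2: some $c_{0,r}$ is not identically zero.** Every cone of $P$, and of $Q_b$ with $b\ne\pm a$, has a generator outside $a^\perp$. Such cones contribute only to $j\ge1$. So the $c_{0,r}$ are exactly the terms of the expansion of $-2|a|e^{i\xi\cdot a/2}g_a(\beta,\eta)$.

Suppose they all vanish, and fix a vertex $v$ of $F_a$. By linear independence of characters, the contributions of the vertices $v'\equiv v$ of $F_a$ sum to zero in each degree. These vertices have equal norms, so $\psi_a$ has the same value at all of them.

At $v'$, the ratio $\partial_C^\gamma\psi_a/\psi_a$ is a polynomial in $\beta$ of degree at most $|\gamma|$. Its coefficient of $\beta^{|\gamma|}$ is $\prod_l(-u_l\cdot v'/|v|)^{\gamma_l}$. Extract this coefficient in each degree, put $z=-i\eta$, and sum the resulting geometric series in the region where all $|z\cdot u_l|$ are large. We obtain the identity of rational functions
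$$\sum_{v'\equiv v}\ \sum_{C\text{ at }v'}\ \prod_{l=1}^{d-1}\frac1{(z+v'/|v|)\cdot u_l}=0.$$

Choose $z_0\in a^\perp$ that is positive on all generators at $v$ and orthogonal to no element of $U\cap a^\perp$. Set $z=sz_0-\Pi_av/|v|$ and let $s\downarrow0$. The term $v'=v$ is a positive multiple of $s^{1-d}$. For $v'\ne v$, the nonzero vector $v'-v\in a^\perp$ cannot be orthogonal to all generators of a cone. Those terms are therefore $O(s^{2-d})$, a contradiction.

**Step 3: the balancing curve.** By Step 2, we may define
$$\kappa=\min\Big\{\frac{r-j}{d-1-j}:\ 0\le j<d-1,\ c_{j,r}\not\equiv0\Big\}\ge1.$$
Every nonzero $c_{j,r}$ satisfies $r-j\ge\kappa(d-1-j)$. For $j\ge d-1$, this follows from $\kappa\ge1$ and $r\ge d-1$. Call the pair $(j,r)$ *critical* when $c_{j,r}\not\equiv0$ and equality holds.

Let $c_*$ be the critical coefficient with the smallest $j$, which is less than $d-1$. Fix a unit vector $\omega\in a^\perp$, orthogonal to no element of $U\cap a^\perp$, with $c_*(\cdot,\cdot,\omega)\not\equiv0$.

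Given a coset $\varrho$ and $t>t_0$, choose $\xi_n=\tau_na+\eta_n\in\varrho$ at bounded distance from $tn^\kappa a+n\omega$. Then $\mu\ge cn$ for some $c>0$ and all large $n$. Take $N>\kappa(d-1)$, so that every critical pair has $r<N$. Insert (7) into (4) and multiply by $\tau_n^{d-1}$. The remainder tends to zero, and the term indexed by $(j,r)$ becomes
$$\big(c_{j,r}(\beta,\varrho,\omega)+o(1)\big)\,t^{d-1-j}\,n^{\kappa(d-1-j)-(r-j)}.$$
The tails in $j$ are dominated by a geometric series. Hence $\tau_n^{d-1}|\xi_n|^2\hat k_\beta(\xi_n)$ converges to the profile
$$\Phi_\varrho(\beta,t)=C_d\,\beta\,\lambda(t)+\sum_{(j,r)\text{ critical}}c_{j,r}(\beta,\varrho,\omega)\,t^{d-1-j}.$$
If $\kappa>1$, the sum is finite and $\lambda(t)=|a|^{1-d}$. If $\kappa=1$, the sum equals $t^{d-1}A_{d-1}(\beta,\varrho,ta+\omega)$ and $\lambda(t)=(|a|^2+t^{-2})^{(1-d)/2}$. In both cases $\Phi_\varrho$ is analytic in each variable.

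**Step 4: signs.** For fixed $t$, the sum decays exponentially as $\beta\to\infty$, so $\Phi_\varrho(\beta,t)>0$ for large $\beta$. There are finitely many cosets. Hence there is $\beta_*$ with $\Phi_\varrho(\beta,2t_0)>0$ for all $\beta>\beta_*$ and all $\varrho$.

For all $\beta_0>\beta_*$ outside a discrete set, the numbers $c_*(\beta_0,\varrho,\omega)$ are not all zero. They sum to zero, so one of them is negative. For that coset, $\Phi_\varrho(\beta_0,t)\to-\infty$ as $t\to\infty$. Lem. B.1 gives $\beta_0\in\overline Z$. Thus $Z$ is dense in $(\beta_*,\infty)$. ∎

### B.7 Proof of Theorem 3.5

**Step 1: eigenvalues are rarely very small.** The function $\hat k_\beta(\xi)/\mathrm{vol}(P)$ is holomorphic and bounded by one on $\operatorname{Re}\beta>0$. Let $z_j$ be its zeros there. Its Blaschke factorization gives
$$Y_\xi(\beta):=-\log\frac{|\hat k_\beta(\xi)|}{\mathrm{vol}(P)}=h(\beta)+\sum_jG(\beta,z_j),\qquad G(\beta,z)=\log\Big|\frac{\beta+\bar z}{\beta-z}\Big|,$$
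where $h\ge0$ is harmonic.

Fix a compact interval $J\subset(0,\infty)$ and an exponent $1\le r<\infty$. For $b\ge1$, Harnack's inequality gives $h\le C_J\,b\,h(b)$ on $J$. With $x=\operatorname{Re}z$, we also have
$$\|G(\cdot,z)\|_{L^r(J)}\le\frac{C_{J,r}\,x}{(1+|z|)^2},\qquad G(b,z)\ge\frac{2bx}{|b+\bar z|^2}\ge\frac{2x}{b(1+|z|)^2}.$$
For the first bound, use $G(\beta,z)\le2\beta x/|\beta-z|^2$ when $z$ is at distance at least $\frac12\min J$ from $J$. For the remaining $z$, the quantity $x/(1+|z|)^2$ is bounded below and the logarithmic singularity is uniformly in $L^r$.

Summing these estimates gives $\|Y_\xi\|_{L^r(J)}\le C\,b\,Y_\xi(b)$. Take $b=|\xi|^\alpha$. Rescaling (2) shows that, as $|\xi|\to\infty$,
$$|\xi|^d\,\hat k_b(\xi)\to\int_{\mathbb R^d}e^{-|y|^\alpha}\cos y_1\,dy>0.$$
Hence $\|Y_\xi\|_{L^r(J)}\le C|\xi|^\alpha\log|\xi|$ for large $|\xi|$.

Given $s>\alpha$, choose $r$ with $r(s-\alpha)>d$. By Markov's inequality, the sets $\{\beta\in J:Y_\xi(\beta)>|\xi|^s\}$ have summable measures. Apply the Borel–Cantelli lemma for countably many $J$ and $s$, and discard the countable set $Z$. For almost every $\beta$ and every $s>\alpha$, there is then $c>0$ with
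$$|\hat k_\beta(\xi)|\ge c\,e^{-|\xi|^s}\qquad\text{for all }\xi\in\Lambda^*. \tag{8}$$

**Step 2: proof of part 1.** We make the kernel equation of Nurgulan et al. (2026, App. B) quantitative. Let $\delta=\|V_{q,p}\|_\infty$. We may assume $\delta$ is small, since $W_1$ is bounded, and positive, since $\beta\notin Z$. Constants below do not depend on $q$ or $p$.

The potential $\varphi_0$ is uniformly Lipschitz. It is also uniformly bounded, because $\iint e^{\beta(\varphi_0(x)+\varphi_0(y)-c(x,y))}\,dq\,dq=1$. Normalize $\varphi$ so that $\|\varphi-\varphi_0\|_\infty\le C\delta$. Since $\mathsf T_q$ is nonexpansive in the supremum norm, $\|\varphi^*-\varphi_0\|_\infty\le C\delta$ as well. By (1),
$$k*(e^{\beta\varphi^*}p)=e^{-\beta\varphi},\qquad k*(e^{\beta\varphi_0}q)=e^{-\beta\varphi_0}.$$
So $\sigma=e^{\beta\varphi_0}(p-q)$ has bounded total variation and satisfies $\|k*\sigma\|_\infty\le C\delta$. By (8), $|\hat\sigma(\xi)|\le C\delta e^{|\xi|^s}$.

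Let $F$ be 1-Lipschitz with $F(0)=0$. Convolve $Fe^{-\beta\varphi_0}$, at scale $1/N$, with a Schwartz function of integral one whose Fourier transform is supported in the unit ball. The result is a trigonometric polynomial with bounded coefficients and frequencies $|\xi|\le N$. It is uniformly within $C/N$ of $Fe^{-\beta\varphi_0}$. Therefore
$$\int F\,d(p-q)=\int Fe^{-\beta\varphi_0}\,d\sigma\le\frac CN+C\delta N^de^{N^s}.$$
Choose $N^s=\frac12\log(1/\delta)$ and take the supremum over $F$.

**Step 3: proof of part 2.** For $\xi\in\Lambda^*\setminus\{0\}$, put $q_\xi=(1+\frac12\cos(\xi\cdot x))\,p$. By Arzelà–Ascoli and uniqueness, the normalized potentials of $(q_\xi,p)$ depend continuously on $\varepsilon$ in the supremum norm. Differentiating (1) in $x$ shows that their gradients do too, since $\nabla c$ is bounded. Hence each set
$$O_n=\bigcup_{\xi\ne0}\big\{\varepsilon\in I:\ W_1(q_\xi,p)>n\,\Omega(\|V_{q_\xi,p}\|_\infty)\big\}$$
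is open.

If $\hat k_\beta(\xi)=0$, then $\xi\neq0$ and $k*q_\xi=k*p$ is constant. Constant potentials then solve (1), so $V_{q_\xi,p}=0$. Thus $O_n$ contains $\Gamma_\alpha\cap I$ and is dense in $I$.

By Baire's theorem and Thm. 3.1, the set $\bigcap_nO_n\setminus\Gamma_\alpha$ is a dense $G_\delta$ subset of $I$. At each of its points the field is identifiable, and the bound fails for every constant. ∎
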